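# A Short Proof of the Limit Theorem for Domain-Size Aware Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the domain of a Markov Logic Network (MLN) grows, its marginals can lose all dependence on the formula weights. Mittal, Bhardwaj, Gogate and Singla proposed Domain-Size Aware MLNs (DA-MLNs) as a remedy. Their central theoretical result is that, for four families of formulas, the query marginal converges to a non-constant function of the weight. We give a short, self-contained proof of this result for every weight. Three of the families follow together from the law of large numbers. In the fourth, two domains grow at once and the distribution can split into two peaks. We show by Rolle's theorem that there are never more than two, and by symmetry that they contribute equally to the marginal. We also recover the companion results on standard MLNs and on evidence.

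## 1 Introduction

Markov Logic [9] describes uncertain relational domains by weighted first-order formulas. The same model can be grounded on a population of any size, but its predictions need not transfer from one size to another. Take the example $w: sick(x)\Rightarrow epidemic$ of Mittal et al. [7]. For every $w>0$, an epidemic becomes almost certain once the town is large enough. A DA-MLN counters this by dividing $w$ by a factor that grows with the domain.

The main theorem behind this proposal (Propositions 5–8 of [7]) concerns the four formulas in Table 1. It says that in each case the DA-MLN marginal of the atom $Q(1)$ has a limit, and that this limit is a non-constant function of $w$. In the standard MLN, the limit does not depend on $w$ (Propositions 1–4 of [7]).

| | Formula | Size of $\Delta_x$ | MLN limit | DA-MLN limit | Propositions of [7] |
|---|---|---|---|---|---|
| $F_1$ | $Q(x)\vee R_1(y_1)\vee\dots\vee R_k(y_k)$ | $r$ | $1$ | $\sigma(w/2^k)$ | 1 and 5 |
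| $F_2$ | $Q(x)\vee R(y)\vee P_1\vee\dots\vee P_m$ | $1$ | $\frac{2^m}{2^{m+1}-1}$ | $\frac{2^m}{2^{m+1}-1+e^{-w/2}}$ | 2 and 6 |
| $F_3$ | $Q(x)\vee P(x,y)\vee R(y)$ | $r$ | $1$ | $\sigma(w/4)$ | 4 and 8 |
| $F_4$ | $Q(x)\vee R(y)$ | $n$ | $3/4$ | $f(w)$, see Eq. (4) | 3 and 7 |

Table 1: Limits of the marginal of $Q(1)$ as $n\to\infty$, for $w>0$. Every variable other than $x$ has a domain of size $n$. The integers $r,k\ge1$ and $m\ge0$ are fixed, and $\sigma(t)=1/(1+e^{-t})$. Proposition 5 of [7] is the case $r=k=1$.

We prove the whole table, and the DA-MLN column takes two ideas. First, for $F_1$, $F_2$ and $F_3$, we fix finitely many atoms and treat the rest as fair coins. The limits can then be read off without evaluating any partition function. Second, for $F_4$, we count the maximizers of an entropy function instead of finding them. This takes one second derivative, and it needs no numerical work and no case split on the size of $w$.

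Sections 2 and 3 cover earlier work and notation. Section 4 treats standard MLNs, Section 5 proves the main theorem, and Section 6 adds evidence. The main theorem uses nothing from Section 4 beyond Section 4.1.

## 2 Related Work

Poole et al. [8] studied the limits of MLN marginals under population growth. Mittal et al. [7] corrected and extended their analysis, introduced DA-MLNs, and stated the results that we reprove. Their method is to work out the ratio $Z_{Q(1)=0}/Z_{Q(1)=1}$ of restricted partition functions separately for each formula. Their proofs for $F_3$ and $F_4$ are in a supplement that was not available to us, so we cannot compare with those line by line. Weitkämper [11] describes their MLN analysis as taking "considerable analytic and numerical effort", and their DA-MLN analysis as taking similar effort. We know of no later proof for $F_4$.

Weitkämper [11] is the closest precedent for our first idea. He writes a marginal as an expected sigmoid and applies the law of large numbers, showing that other queries remain independent of the weight even after scaling. His expectation is taken under the network's own distribution. Ours is taken under fair coins, where the atoms are independent.

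Koponen [6] compares MLNs with the uniform distribution and describes their asymptotics for a single unary predicate. Tousinejad and Koponen [10] treat one unary and one binary predicate, and prove a zero-one law for scaled weights. Neither signature contains $F_4$, which has two unary predicates.

In physical terms, the DA-MLN for $F_4$ is a bipartite mean-field antiferromagnet, a model in which symmetry breaking is classical [5]. Gallo and Contucci [3] study bipartite mean-field models, obtaining convergence of the magnetizations for almost all parameters and a bound of five on the number of maxima. Fedele and Unguendoli [2] prove a variational formula for the free energy and classify the critical points of the symmetric model when the external field is zero or small. These results do not directly settle $F_4$, whose parameters lie on a single line on which the field is as strong as the coupling.

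Our reduction to an entropy maximization is the standard method of types [1], used in the same way in [2]. Bounding the number of critical points through higher derivatives is also a familiar device [3, 4]. What we add is the observation that, for $F_4$, this count comes down to the zeros of one convex function, after which symmetry finishes the proof.

## 3 Background

A *world* assigns a truth value to every ground atom. The domain of a variable $x$ is $\Delta_x$. All our networks consist of one formula $F$ with weight $w$, and $V$ denotes the number of groundings of $F$ that are false in a world. As in [7], we take $w>0$. Remark 2 removes this restriction for DA-MLNs.

**Definition 1. (MLN [9])** The distribution $P_M$ gives each world a probability proportional to $e^{-wV}$.

The usual definition counts true groundings. This changes all world weights by a common factor, so it gives the same distribution.

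**Definition 2. (DA-MLN [7])** For each atom in $F$, multiply the domain sizes of the variables of $F$ that are missing from that atom, an empty product being $1$. The *scaling-down factor* $s$ is the largest of these products. The distribution $P_D$ gives each world a probability proportional to $e^{-wV/s}$.

For $n\ge r$, we have $s=n^k$ for $F_1$, and $s=n$ for $F_2$, $F_3$ and $F_4$. We write $P(Q(1))$ for the probability that $Q(1)$ is true. Logarithms are natural.

## 4 Limiting Marginals in MLNs

### 4.1 A Coin-Tossing View

For $F_1$, $F_2$ and $F_3$, let the *core* consist of the groundings of $Q$, together with $P_1,\dots,P_m$ in the case of $F_2$. Its size does not depend on $n$. Given an assignment $c$ to the core, set all other atoms by independent fair coins, and let $V_c$ be the resulting value of $V$. Every $c$ extends to the same number of worlds, so

$$P_M(c)\propto \mathbb E\,e^{-wV_c},\qquad P_D(c)\propto \mathbb E\,e^{-wV_c/s}. \tag{1}$$

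For $F_1$ and $F_3$, let $u(c)$ be the number of false groundings of $Q$. For $F_2$, let $u(c)$ be $1$ if all core atoms are false, and $0$ otherwise. In all three cases, $u(c)=0$ implies $V_c=0$.

**Proposition 1.** *For each $c$, the ratio $V_c/s$ converges in probability to $\theta u(c)$, where $\theta=2^{-k},\frac12,\frac14$ for $F_1,F_2,F_3$ respectively.*

**Proof:** For $F_1$, the ratio is $u(c)$ times the product, over $i$, of the fraction of false groundings of $R_i$. For $F_2$, it is $u(c)$ times the fraction of false groundings of $R$. For $F_3$, it is the sum, over the $u(c)$ values of $x$ with $Q(x)$ false, of the fraction of $y$ for which $P(x,y)$ and $R(y)$ are both false. Each fraction is an average of $n$ independent indicators, with mean $\frac12$ in the first two cases and $\frac14$ in the third. The weak law of large numbers gives the claim. ∎

### 4.2 Analysis

**Proposition 2.** *The limit of $P_M(Q(1))$ is $1$ for $F_1$ and $F_3$, and $2^m/(2^{m+1}-1)$ for $F_2$.*

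**Proof:** If $u(c)=0$, then $\mathbb E\,e^{-wV_c}=1$. Otherwise $V_c\to\infty$ in probability by Proposition 1, so $\mathbb E\,e^{-wV_c}\to0$. By (1), the core becomes uniform on the assignments with $u(c)=0$. For $F_1$ and $F_3$, the only such assignment makes every grounding of $Q$ true. For $F_2$ there are $2^{m+1}-1$ of them, and $Q(1)$ is true in $2^m$. ∎

**Proposition 3.** *For $F_4$, the limit of $P_M(Q(1))$ is $3/4$.*

**Proof:** A world with $i$ false groundings of $Q$ and $j$ false groundings of $R$ has weight $e^{-wij}$. There are $2^{n+1}-1$ worlds with $ij=0$, each of weight $1$, and $Q(1)$ is false in $2^{n-1}$ of them. It remains to show that the other worlds have total weight $o(2^n)$.

Fix an integer $K\ge1$ with $(1+e^{-wK/2})^2<2$. If $i,j\ge K$, then $ij\ge K(i+j)/2$, so these worlds contribute at most $(1+e^{-wK/2})^{2n}$. If $1\le i<K$, then $ij\ge j$, so these worlds contribute at most $Kn^K(1+e^{-w})^n$. The same bound holds for $1\le j<K$. All three bounds are $o(2^n)$. ∎

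Proposition 3 of [7] prints $R(x)$ in this formula. Its hypothesis on $\Delta_y$ and its stated limit show that $R(y)$ is meant.

## 5 Limiting Marginals in DA-MLNs

### 5.1 Intuition

When $\Delta_x$ is fixed, the exponent $wV/s$ stays bounded, so the typical behavior of the coins determines the limit. For $F_4$ the exponent is $nwab$, where $a$ and $b$ are the fractions of false groundings of $Q$ and $R$. It is now large enough to compete with the number of worlds, and $(a,b)$ moves to wherever the balance is best. There may be more than one such point. By symmetry, however, the marginal depends only on the expectation of $a+b$. It is therefore enough to show that the best point is unique up to swapping its coordinates.

### 5.2 Definitions

**Definition 3. (Exponent and peaks)** Let $H(t)=-t\log t-(1-t)\log(1-t)$, with $H(0)=H(1)=0$. The *exponent* is the function

$$\Phi(a,b)=H(a)+H(b)-wab,\qquad (a,b)\in[0,1]^2.$$

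A *peak* is a global maximizer of $\Phi$.

Peaks exist because $\Phi$ is continuous. If $(a,b)$ is a peak, then so is $(b,a)$.

### 5.3 Properties

Propositions 4 and 6 below make up the main theorem.

**Proposition 4.** *The limit of $P_D(Q(1))$ is $\sigma(w/2^k)$ for $F_1$, $2^m/(2^{m+1}-1+e^{-w/2})$ for $F_2$, and $\sigma(w/4)$ for $F_3$. Each limit lies in $(\frac12,1)$ and is strictly increasing in $w$.*

**Proof:** By Proposition 1 and bounded convergence, $\mathbb E\,e^{-wV_c/s}\to e^{-w\theta u(c)}$. By (1), these limits are the weights of the limiting distribution of the core. For $F_1$ and $F_3$, each false grounding of $Q$ contributes its own factor $e^{-w\theta}$, so $Q(1)$ is true with limiting probability $\sigma(w\theta)$. For $F_2$, the all-false assignment has weight $e^{-w/2}$. The other $2^{m+1}-1$ assignments have weight $1$, and $Q(1)$ is true in $2^m$ of them. The last claim follows from the formulas. ∎

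For $F_2$, the ratio displayed in [7] has coefficient $1/(2^m-1)$ on $e^{-w/2}$. The correct coefficient is $1/2^m$, and the conclusion drawn there is unaffected.

We now turn to $F_4$.

**Proposition 5.** *There are $\alpha,\beta\in(0,\frac12)$, possibly equal, such that the only peaks are $(\alpha,\beta)$ and $(\beta,\alpha)$. They satisfy $\beta=\sigma(-w\alpha)$ and $\alpha=\sigma(-w\beta)$.*

**Proof:** For fixed $a$, the function $\Phi(a,\cdot)$ is strictly concave, with derivative $\log\frac{1-b}{b}-wa$. Its only maximizer is therefore $b=\sigma(-wa)$, and its maximum is

$$\varphi(a)=H(a)+\log(1+e^{-wa}).$$

So at any peak $(a,b)$, the point $a$ maximizes $\varphi$, and by symmetry both of the equations

$$b=\sigma(-wa),\qquad a=\sigma(-wb) \tag{2}$$

hold. These give $a,b>0$, and then $a,b<\frac12$.

On $(0,1)$ we have

$$\varphi''(a)=\frac{w^2}{2+2\cosh(wa)}-\frac1{a(1-a)}. \tag{3}$$

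This vanishes only where the strictly convex function $2+2\cosh(wa)-w^2a(1-a)$ vanishes, so it has at most two zeros.

Three peaks would have distinct first coordinates by (2), giving three interior maximizers of $\varphi$. Then $\varphi'$ would vanish at these three points and, by Rolle's theorem, in both gaps between them. Applying Rolle's theorem again would give four zeros of $\varphi''$. Hence there are at most two peaks.

If some peak has $a\ne b$, then it and its mirror image are the only peaks. Otherwise every peak is $(a,a)$ with $a=\sigma(-wa)$. This equation has only one solution, because its right side is decreasing. ∎

**Proposition 6.** *For $F_4$, the marginal $P_D(Q(1))$ converges to*

$$f(w)=1-\frac{\alpha+\beta}{2}. \tag{4}$$

*Moreover, $\frac12<f(w)<\sigma(w/2)$, and $f$ is not constant.*

**Proof:** Let $(a,b)$ be the random pair of fractions of false groundings of $Q$ and $R$. Permuting the constants or exchanging $Q$ with $R$ preserves $P_D$, so

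$$P_D(Q(1))=1-\mathbb E_D\Big[\frac{a+b}{2}\Big].$$

The sum of the coordinates is $\alpha+\beta$ at every peak. To prove convergence, it thus suffices to show that the distance from $(a,b)$ to the set of peaks tends to $0$ in probability.

The worlds with $(a,b)=(i/n,j/n)$ have total weight $W_{ij}=\binom ni\binom nj e^{-wij/n}$. The number $\binom ni e^{-nH(i/n)}$ is the probability that a $\mathrm{Binomial}(n,i/n)$ variable equals its mode $i$, so it lies between $1/(n+1)$ and $1$. Hence

$$(n+1)^{-2}\,e^{n\Phi(i/n,\,j/n)}\le W_{ij}\le e^{n\Phi(i/n,\,j/n)}.$$

Fix $\varepsilon>0$. By compactness, there is a $\delta>0$ such that $\Phi\le\max\Phi-2\delta$ at all points at distance at least $\varepsilon$ from the peaks. For large $n$, continuity gives a grid point $(i/n,j/n)$ with $\Phi\ge\max\Phi-\delta$. There are $(n+1)^2$ grid points, so the probability that $(a,b)$ is at distance at least $\varepsilon$ from the peaks is at most $(n+1)^4e^{-\delta n}$. This tends to $0$, which proves convergence.

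Finally, (2) gives $f(w)=\frac12\big(\sigma(w\alpha)+\sigma(w\beta)\big)$. Since $0<\alpha,\beta<\frac12$, we get $\frac12<f(w)<\sigma(w/2)$. Thus $f$ always exceeds $\frac12$ but tends to $\frac12$ as $w\downarrow0$, so it is not constant. ∎

This completes the proof of the main theorem. The two remarks below are not needed for it.

**Remark 1. (Two peaks do occur.)** Suppose that $\alpha=\beta$. Then (2) gives $w=\frac1\alpha\log\frac{1-\alpha}{\alpha}$, and by (3) the condition $\varphi''(\alpha)\le0$ becomes $(1-\alpha)\log\frac{1-\alpha}{\alpha}\le1$. If $w\ge5\log4$, the equation forces $\alpha\le\frac15$, and the left side of the inequality is at least $\frac45\log4>1$. So $\alpha\ne\beta$ for these weights. By symmetry each peak then carries half of the limiting probability, and the fraction of false groundings of $Q$ does not concentrate at any single value. This is why $F_4$ needs its own argument.

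**Remark 2. (Other weights.)** The DA-MLN limits in Table 1 also hold for $w\le0$. In Proposition 4, bounded convergence still applies because $0\le V_c/s\le|\Delta_x|$. For $F_4$, the map $t\mapsto\sigma(-wt)$ is now nondecreasing, so (2) forces $a=b$. The function $\sigma(-wt)-t$ is concave on $[0,1]$ and positive at $0$, so it has at most one zero there. The peak is therefore unique, and the proof of convergence in Proposition 6 is unchanged.

## 6 Adding Evidence

The two results of [7] on evidence follow from identities that hold at every domain size.

**Proposition 7.** *Let the formula be $Q(x)\vee P(y)$, with $|\Delta_x|=1$ and $|\Delta_y|=n$. Suppose that all groundings of $P$ are observed, and that a fraction $\rho$ of them are false. Given this evidence, $P_M(Q(1))=\sigma(w\rho n)$ and $P_D(Q(1))=\sigma(w\rho)$.*

**Proof:** Only two worlds agree with the evidence. We have $V=0$ if $Q(1)$ is true and $V=\rho n$ if it is false, while $s=n$. ∎

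For fixed $\rho>0$, the first expression tends to $1$, which is Proposition 9 of [7]. The second is Proposition 10 of [7], with the ratio in that statement read as the fraction $1-\rho$ of true groundings.

## 7 Conclusion and Future Work

We have reproved all ten limit results of Mittal et al. [7], and extended their Proposition 5 to arbitrary $r$ and $k$. When the query domain is fixed, the main theorem reduces to the law of large numbers for fair coins. When it grows, the theorem reduces to the fact that a strictly convex function has at most two zeros. The second argument relies on the symmetry between $Q$ and $R$. A natural next step is to find an equally short treatment of domains that grow at different linear rates, where that symmetry is lost.

## References

[1] T. M. Cover and J. A. Thomas. *Elements of Information Theory* (2nd edition), Chapter 11. Wiley, 2006.

[2] M. Fedele and F. Unguendoli. Rigorous results on the bipartite mean-field model. arXiv:1204.4420, 2012.

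[3] I. Gallo and P. Contucci. Bipartite mean field spin systems. Existence and solution. arXiv:0710.0800, 2007.

[4] H. Guo and P. Lu. Uniqueness, spatial mixing, and approximation for ferromagnetic 2-spin systems. arXiv:1511.00493, 2015.

[5] J. M. Kincaid and E. G. D. Cohen. Phase diagrams of liquid helium mixtures and metamagnets: Experiment and mean field theory. *Physics Reports*, 22, 1975.

[6] V. Koponen. Domain size asymptotics for Markov logic networks. arXiv:2509.04192, 2025.

[7] H. Mittal, A. Bhardwaj, V. Gogate, and P. Singla. Domain-size aware Markov logic networks. In *Proc. of AISTATS-19*, PMLR 89, pages 3216–3224, 2019.

[8] D. Poole, D. Buchman, S. M. Kazemi, K. Kersting, and S. Natarajan. Population size extrapolation in relational probabilistic modelling. In *Proc. of SUM-14*, pages 292–305, 2014.

[9] M. Richardson and P. Domingos. Markov logic networks. *Machine Learning*, 62:107–136, 2006.

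[10] Y. Tousinejad and V. Koponen. Random coloured digraphs defined by a Markov logic network. arXiv:2606.23715, 2026.

[11] F. Q. Weitkämper. Scaling the weight parameters in Markov logic networks and relational logistic regression models. *Machine Learning*, 114:85, 2025. arXiv:2103.15140.
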